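# ON THE BEST CONSTANT IN CHOOSING A DELTA-SEQUENCE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1,\dots,X_n$ be a sample from an unknown density $f$, whose value at a given point $x$ is to be estimated by

$$f_n(x;t)=(t/n)\sum_{i=1}^n K(t(x-X_i)).\tag{1.1}$$

Throughout, $K$ is bounded, continuous, even and integrable, with $\int K=1$. Let $\tau_n$ minimize the mean square error of (1.1) over $\log n\le t\le n$, and let $R_n=R_n(f)$ be the minimum. Woodroofe [17] constructed statistics $\hat\tau_n$ for which

$$E[f_n(x;\hat\tau_n)-f(x)]^2/R_n\to1.\tag{1.2}$$

His theorems require a smooth kernel and a bias asymptotic to $ct^{-\alpha}$, $c\ne0$, where $\alpha$ is either a known even integer or an unknown number in $(0,2]$.

For known smoothness this plug-in theory was developed by Krieger and Pickands [13], Abramson [1] and Hall [11]. Bibaut and van der Laan [3] estimate a power-law bias of unknown exponent in general models, and Schennach [16] estimates a power-law bound on the bias. It is also known that the benchmark $R_n$ can be beaten. Brown, Low and Zhao [5] showed that statements for fixed $f$ admit superefficiency, and Kotlyarova, Schafgans and Zinde-Walsh [12] improve on the best kernel estimate by combining several. Uniform adaptation over Hölder classes, on the other hand, costs a logarithmic factor ([4], [14]). For confidence bands under the two-sided bias bounds of Giné and Nickl [8], Armstrong [2] found the cost of adaptation up to a constant factor.

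Here we determine the exact constant which should replace the 1 in (1.2), on a class $\mathcal F$ where no power law is assumed. Roughly, $\mathcal F$ consists of the bounded densities, positive at $x$, whose bias has the same order as their local oscillation and changes between any two bandwidths at a rate lying between two positive powers. To each $f\in\mathcal F$ we attach the set of its limits under magnification at $x$, which we call its tangents. We also attach a number $\rho(f)$, the least favourable Bayes risk of a white noise problem indexed by the tangents. For every $\lambda>0$ we construct one sequence $\hat\tau_n$, depending only on $K$, $x$, $\lambda$ and the sample, such that

$$\limsup_{n\to\infty}E[f_n(x;\hat\tau_n)-f(x)]^2/R_n\le\lambda\quad\text{for all }f\in\mathcal F\text{ with }\rho(f)<\lambda.\tag{1.3}$$

Conversely, under a slightly stronger moment condition on $K$, every sequence of estimates has upper limiting ratio at least $\rho(f)$ at some density with the same tangents as $f$. Thus the optimal delta-sequence can be matched throughout such a family of densities if $\rho<1$, and cannot if $\rho>1$.

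Both cases occur. We have $\rho=0$ under the hypotheses of either theorem of [17]. More generally $\rho=0$ for every $f\in\mathcal F$ whose bias is regularly varying, even with a drifting index or an almost periodic factor bounded away from zero. For all these densities one rule makes the ratio as small as we care to prescribe. Yet $\rho$ can be arbitrarily large when the bias is only of exact order $t^{-\alpha}$. As in [17], all limits are taken with $f$ fixed.

Section two defines $\mathcal F$ and $\rho$, and Section three contains four auxiliary lemmas. Section four proves (1.3), and Section five proves the converse.

**2. Preliminaries.** We take $x=0$ and write $\theta=f(0)$, $f_n(t)=f_n(0;t)$, $\mathrm{MSE}_n(t)=E[f_n(t)-\theta]^2$, $\bar k=\int K^2$, $\kappa=\sup|K|$ and $K_u(y)=K(y/u)/u$. For an even function $G$ put

$$B_G(u)=\int K_uG,\qquad N_uG=G(u\,\cdot)/|B_G(u)|.$$

Positive constants $c,C$ may depend on $f$ and change from line to line.

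A bounded density $f$ with $\theta>0$ belongs to $\mathcal F$ if

$$\tfrac12[f(y)+f(-y)]=P(y)+g(y),\qquad g(0)=0,$$

where $P$ is an even polynomial of degree $m\ge0$, and there are numbers $m<a\le b$ and a positive function $\omega$ on $(0,1]$ such that

$$\int|y|^b|K(y)|\,dy<\infty,\qquad\int y^iK(y)\,dy=0\quad(1\le i\le m),\tag{2.1}$$

$$C^{-1}u^a\le\omega(uh)/\omega(h)\le Cu^b\qquad(u\ge1,\ uh\le1),\tag{2.2}$$

$$|g(y)|\le C\omega(|y|)\quad(0<|y|\le1),\qquad\liminf_{h\to0}|\beta(h)|/\omega(h)>0.\tag{2.3}$$

Here $\beta(h)=B_g(h)=Ef_n(1/h)-\theta$ is the bias. The last condition is automatic if $K\ge0$ and $g$ or $-g$ is of exact order $\omega$ near zero.

Let $e(y)=|y|^a\vee|y|^b$. Since $g(y)=O(|y|^m)$ for $|y|\ge1$, we have $|g(hy)|\le C\omega(h)e(y)$ for all $y$ and $h\le1$. Hence, on some interval $(0,h_0]$ with $h_0<1$, $\beta$ has constant sign, $|\beta|\asymp\omega$, $\beta$ satisfies (2.2), and $|N_hg|\le Ce$. The polynomial $P$ is unique, because the difference of two choices is $O(|\beta(|y|)|)$ and so vanishes at zero to an order exceeding its degree.

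Let $\varphi_1,\varphi_2,\dots$ list the indicators of $[-s,s]$ for rational $s>0$, and put

$$d(\gamma,\gamma')=\sum_i2^{-i}\Big(1\wedge\Big|\int\varphi_i(\gamma-\gamma')\Big|\Big).$$

On the even functions bounded by a fixed multiple of $e$, this metrizes weak-star convergence, and these functions form a compact set. Convergence of such functions will be understood in this sense. It implies convergence of $\int\varphi\gamma$ whenever $\int|\varphi|e<\infty$, and locally uniform convergence of $B_\gamma$ on $(0,\infty)$.

Let $S$ be the compact set of limit points of $N_hg$ as $h\to0$. The members of

$$T=\{c\gamma:c>0,\ \gamma\in S\}$$

are the *tangents* of $f$, so called by analogy with the tangent measures of Preiss [15]. Passing to the limit shows that, for $\gamma\in T$, $N_u\gamma\in S$ for every $u>0$, and that $B_\gamma$ satisfies (2.2) on all of $(0,\infty)$. We may therefore choose versions with $\gamma(0)=0$ and $|\gamma(y)|\le C|B_\gamma(|y|)|$. These constants do not depend on $\gamma$. Consequently

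$$R(\gamma)=\min_{u>0}\,[B_\gamma(u)^2+\theta\bar k/u]$$

is positive and continuous on $T$.

Let $\mathcal P$ be the space of even polynomials of degree at most $m$, with $\|p\|=\max_{[-1,1]}|p|$. In the *limit problem*, $(p,\gamma)\in\mathcal P\times T$ is unknown, and one observes

$$Y(\varphi)=\int\varphi\,(p+\gamma)+\theta^{1/2}W(\varphi),\qquad\varphi=\varphi_1,\varphi_2,\dots,\tag{2.4}$$

where $W$ is standard white noise on the line. Limits in probability then determine $Y(\varphi)$ for every bounded even $\varphi$ with $\int|\varphi|(1+|y|^b)<\infty$. The loss of a decision $z$ is $(z-p(0))^2/R(\gamma)$. The sets

$$\Theta_M=\{(p,\gamma):\|p\|\le M,\ M^{-1}\le|B_\gamma(1)|\le M\},\qquad M=1,2,\dots,$$

are compact, and we define

$$\rho(f)=\sup_M\ \sup\{\operatorname{Bayes}(\pi):\pi\text{ a prior on }\Theta_M\},\tag{2.5}$$

where $\operatorname{Bayes}(\pi)$ is the Bayes risk. Multiplying $Y$, $p$ and $\gamma$ by a constant shows that (2.5) does not depend on $\theta$. For given $K$ it depends only on $m$ and $T$.

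Let $R_n'$ be the minimum of $\mathrm{MSE}_n(t)$ over the integers in $[\log n,n]$.

LEMMA 2.1. *Let $f\in\mathcal F$, and let $n\to\infty$ and $h\to0$ along sequences for which $(nh)^{1/2}g(h\,\cdot)\to\gamma\in T$. Then $nhR_n$ and $nhR_n'$ tend to $R(\gamma)$, and $\tau_n\asymp1/h$.*

PROOF. Since $nh\beta(h)^2\asymp1$, (2.2) gives $h\log n\to0$ and $nh\to\infty$. With $t=1/(hu)$ we have, uniformly in $t\ge\log n$,

$$nh\,\mathrm{MSE}_n(t)=nh\beta(hu)^2+(\theta\bar k+o(1))/u.$$

The first term tends to $B_\gamma(u)^2$ locally uniformly, and is at least $cu^{2a}$ for $u\ge1$. So the minimizing $u$ stay in a compact subset of $(0,\infty)$. The values of $u$ with integer $t$ become dense in every such set, and the lemma follows. ∎

Choose $h_n=2^{-j_n}\to0$, with $j_n$ an integer, so that $nh_n\beta(h_n)^2\asymp1$, and put $\sigma_n=(nh_n)^{-1/2}$. By the lemma and compactness,

$$R_n\sim R_n'\asymp\sigma_n^2,\qquad\tau_n\asymp1/h_n.\tag{2.6}$$

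LEMMA 2.2. *Let $f\in\mathcal F$. Suppose there are no $\gamma,\gamma'\in T$ for which $B_\gamma(k)-B_{\gamma'}(k)$ has a finite nonzero limit as the integer $k\to\infty$. Then $\rho(f)=0$.*

PROOF. Fix a prior. The variable $Y(K_k)-p(0)-B_\gamma(k)$ is centred normal with variance $\theta\bar k/k$, so it tends to zero almost surely. Given $Y$, draw $(p',\gamma')$ from the posterior, independently of $(p,\gamma)$. The same convergence holds for $(p',\gamma')$, whence $B_\gamma(k)-B_{\gamma'}(k)\to p'(0)-p(0)$. Thus $p'(0)=p(0)$ almost surely, and the posterior law of $p(0)$ is degenerate. ∎

COROLLARY 2.1. *Let $f\in\mathcal F$, and suppose that*

$$\beta(h)\sim q(\log h)\exp\Big(-\int_h^1\alpha(s)\,ds/s\Big),\qquad h\to0.$$

*Here $q$ is uniformly almost periodic with $\inf|q|>0$, $\alpha(\cdot)$ lies between positive constants, and $\alpha(uh)-\alpha(h)\to0$ locally uniformly in $u>0$. Then $\rho(f)=0$.*

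PROOF. Every $B_\gamma$ has the form $u^\alpha q_1(\log u)$, with $\alpha>0$ and $q_1$ almost periodic and bounded away from zero. If the difference of two such functions is bounded on the integers, their exponents agree, and $(q_1-q_2)(\log k)\to0$. By uniform continuity $q_1-q_2$ tends to zero at infinity. Being almost periodic, it vanishes identically. ∎

By Karamata's representation, the corollary covers every $f\in\mathcal F$ with regularly varying bias. For instance, let $g$ or $-g$ vary regularly at zero with index $\alpha>m$, let $k(\alpha)=\int_0^\infty y^\alpha K(y)\,dy\ne0$, and let (2.1) hold for some $b>\alpha$. Potter's bounds give $\beta(h)\sim2k(\alpha)g(h)$, so $f\in\mathcal F$ and $\rho(f)=0$.

If $g(y)$ is asymptotic to a nonzero multiple of $|y|^\alpha$, we may take $a=b=\alpha$. This case contains the hypotheses of Theorems 4.1 and 5.1 of [17], and by Lemma 2.1 our $R_n$ is then equivalent to the benchmark used there. An example without regular variation, for the normal kernel, is $g(y)=|y|^\alpha(2+\sin\log|y|)\log(1/|y|)$ near zero.

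**3. Four lemmas.** Following [17], we write $Z_n=O_E(a_n)$ if $E|Z_n|^r=O(a_n^r)$ for every $r\ge1$. Such bounds may be added and multiplied. For bounded integrable $\varphi$, Rosenthal's inequality gives

$$\xi(\varphi,h):=(nh)^{-1/2}\sum_{i=1}^n[\varphi(X_i/h)-E\varphi(X_i/h)]=O_E(1)\tag{3.1}$$

uniformly in $h\ge1/n$.

Our pilot bandwidth compares estimates across bandwidths, in the manner of Lepski's method [14]. For $\log n\le2^j\le n$ let $s_j=(2^j/n)^{1/2}$ and

$$D_j=s_j+\sum_{j<i\le\log_2n}2^{j-i}\,|f_n(2^i)-f_n(2^j)|.$$

Let $\hat\jmath$ be the first minimizer of $D_j$, and let $\hat h=2^{-\hat\jmath}$. With $\{\psi_l\}$ a basis of $\mathcal P$ orthonormal in $L^2[-1,1]$, define $\hat P\in\mathcal P$ by

$$\hat P(\hat hy)=\sum_l\psi_l(y)\,(n\hat h)^{-1}\sum_{i:|X_i|\le\hat h}\psi_l(X_i/\hat h).$$

Note that $\hat P$ depends on $m$, but $\hat h$ does not.

LEMMA 3.1. *For $f\in\mathcal F$, $\hat h/h_n+h_n/\hat h=O_E(1)$. Moreover, $f_n(1/\hat h)-\theta$ and $\|(\hat P-P)(\hat h\,\cdot)\|$ are $O_E(\sigma_n)$.*

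PROOF. By (3.1), $D_j=s_j+\Delta_j+Z_j$, where $Z_j=O_E(s_j)$ uniformly in $j$ and

$$\Delta_j=\sum_{j<i\le\log_2n}2^{j-i}|\beta(2^{-i})-\beta(2^{-j})|\le C|\beta(2^{-j})|.$$

Thus $s_{\hat\jmath}\le D_{\hat\jmath}\le D_{j_n}=O_E(\sigma_n)$, so $h_n/\hat h=O_E(1)$.

By (2.2) there is a fixed $i_0$ with $|\beta(2^{-j-i_0})|\le|\beta(2^{-j})|/2$ for all large $j$. Keeping the term $i=j+i_0$ gives $\Delta_j\ge c|\beta(2^{-j})|$ for $j\le j_n$ and large $n$. On $\{\hat\jmath\le j_n\}$, therefore,

$$c\sigma_n(\hat h/h_n)^a\le\Delta_{\hat\jmath}\le D_{j_n}+\sum_{j\le j_n}|Z_j|=O_E(\sigma_n).$$

This proves the first assertion. It follows that $\beta(\hat h)=O_E(\sigma_n)$ and $\Pr(\hat\jmath=j)\le C4^{-|j-j_n|}$. Hence

$$E|\xi(\varphi,\hat h)|^r\le\sum_j\big[E|\xi(\varphi,2^{-j})|^{2r}\Pr(\hat\jmath=j)\big]^{1/2}=O(1).$$

Each of the two errors is at most $C|\beta(\hat h)|$ plus finitely many terms $Cs_{\hat\jmath}|\xi(\varphi,\hat h)|$. ∎

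The next lemma shows that nothing is lost by insisting on estimates of the form (1.1). We use the fact that if $z_I$ is the point of a closed interval $I$ nearest to $z$, then

$$(z_I-\theta)^2\le(z-\theta)^2+\operatorname{dist}(\theta,I)^2.\tag{3.2}$$

Indeed, $z_I$ either lies between $z$ and $\theta$ or is the point of $I$ nearest to $\theta$.

LEMMA 3.2. *Given any estimates $\theta_n$, let $\hat\tau_n$ be the smallest $t\in[1/\hat h,n]$ which minimizes $|f_n(t)-\theta_n|$. For $f\in\mathcal F$,*

$$E[f_n(\hat\tau_n)-\theta]^2\le E(\theta_n-\theta)^2+o(R_n).$$

*If $\theta_n-\theta=O_p(\sigma_n)$, then $\log(\hat\tau_n/\tau_n)=O_p(1)$.*

PROOF. Fix $L>0$ and an integer $k$. For $V>1$ put $t_i=V^i/h_n$, $1\le i\le k$, and write $f_n(t_i)-\theta=\sigma_nV^{i/2}\zeta_i$. The means of the $\zeta_i$ are $O(V^{-1/2})$, uniformly in large $n$. By Lyapunov's theorem the centred vector is asymptotically normal, with variances $\theta\bar k$ and covariances at most $\theta\kappa V^{-1/2}\int|K|$ in absolute value.

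Let $n\to\infty$ and then $V\to\infty$. The probability that some $\zeta_i$ exceeds $LV^{-1/2}$ and another is below $-LV^{-1/2}$ tends to $1-2^{1-k}$. By Lemma 3.1, $\Pr(1/\hat h>t_1)\to0$. Since $f_n$ is continuous in $t$, it follows that for any $L,\eta>0$ there is $U$ such that

$$\liminf_n\Pr\big\{f_n([1/\hat h,U/h_n])\supset[\theta-L\sigma_n,\theta+L\sigma_n]\big\}\ge1-\eta.$$

With Lemma 3.1 and (2.6), this proves the last assertion. It also shows that $\Pr(\theta\notin I)\to0$ for the interval $I=f_n([1/\hat h,n])$. Hence

$$E\operatorname{dist}(\theta,I)^2\le\big(E[f_n(1/\hat h)-\theta]^4\Pr(\theta\notin I)\big)^{1/2}=o(R_n),$$

and (3.2) completes the proof. ∎

We next choose among countably many procedures by trying them on small subsamples and keeping the first that has not been refuted. Small resamples were used to estimate mean square error by Hall [10]. The enumeration principle goes back to Gold [9]; see [18] for statistical versions.

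LEMMA 3.3. *Let $\lambda>0$. For $k\ge1$ and $n\ge3$ let $I_n^k$ be a closed interval, possibly a point, which is determined by $X_1,\dots,X_n$ and meets $[-\kappa n,\kappa n]$. There are statistics $\hat k_n$ with the following property. If $f\in\mathcal F$ and some $k$ satisfies*

$$E\operatorname{dist}(\theta,I_n^k)^2\le\lambda R_n'\quad\text{for all large }n,\tag{3.3}$$

*then $\Pr(\hat k_n\ne k^*)=O(n^{-4})$ for some $k^*$ satisfying* (3.3).

PROOF. Put $\Delta(k,l)=E\operatorname{dist}(\theta,I_l^k)^2-\lambda R_l'$. For $k\le n$ and $3\le l\le\log n$, form $\hat\Delta(k,l)$ as follows. Replace each expectation, including those in $R_l'$, by an average over $\lfloor n/l\rfloor$ disjoint blocks of $l$ observations. Then replace $\theta$ by $f_n(n^{1/2})$.

Before the second replacement there are $O(n\log n)$ averages, of variables bounded by $C\log^2n$. By Hoeffding's inequality all are within $n^{-1/4}$ of their means, outside an event of probability $O(n^{-4})$. Also $f_n(n^{1/2})-\theta=O_E(n^{-1/4}+n^{-a/2})$. So, outside an event of probability $O(n^{-4})$, $\hat\Delta-\Delta=o(1/\log n)$ uniformly.

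List all pairs $(k,N)$, $N\ge3$, so that the $i$th pair has $k\le i$. Accept a pair if $\hat\Delta(k,l)\le1/\log n$ for all $N\le l\le\log n$. Let $\hat k_n$ come from the first accepted pair among the first $n$, and let it be 1 if there is none.

Let $(k^*,N^*)$ be the first pair with $\Delta(k^*,l)\le0$ for all $l\ge N^*$. Each of its finitely many predecessors $(k,N)$ has $\Delta(k,l)>0$ for some fixed $l\ge N$. For large $n$, outside the exceptional event, the predecessors are rejected and $(k^*,N^*)$ is accepted. ∎

Finally, fix a countable set $\mathcal D$ of continuous, compactly supported functions on the spaces $\mathbb R^\nu$, $\nu\ge1$. We require that for all integers $\nu$ and $M$ it contain a uniformly dense subset of those such functions on $\mathbb R^\nu$ which are bounded by $M$.

LEMMA 3.4. *Let $f\in\mathcal F$ and $\rho(f)<\infty$. For every $M$ and $\varepsilon>0$ there is $\delta\in\mathcal D$, $|\delta|\le M$, such that $\delta(Y(\varphi_1),\dots,Y(\varphi_\nu))$ has risk less than $\rho(f)+\varepsilon$ throughout $\Theta_M$.*

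PROOF. The rules which are continuous functions of finitely many $Y(\varphi_i)$ and are bounded by $M$ form a convex set. Their risk functions belong to $C(\Theta_M)$. Since the loss is convex, the members of $C(\Theta_M)$ which dominate one of these risk functions also form a convex set.

Suppose this set misses the open convex set $\{F:\max F<\rho(f)+\varepsilon\}$. The separation theorem then gives a prior $\pi$ under which all these rules have average risk at least $\rho(f)+\varepsilon$. But the Bayes rule $E[p(0)/R(\gamma)\mid Y]/E[1/R(\gamma)\mid Y]$ is bounded by $M$, so it is a limit of such rules in $L^2$ of the marginal law of $Y$. This contradicts (2.5).

Hence one of the rules has maximum risk less than $\rho(f)+\varepsilon$. The laws of its arguments are tight uniformly on $\Theta_M$, so it may be cut off outside a compact set and approximated from $\mathcal D$. ∎

**4. The attainable constant.** We define a countable family of estimates, indexed by $k=(m,\varepsilon,\delta)$ with $m\ge0$ even, $\varepsilon\in(0,1)$ rational and $\delta\in\mathcal D$. Compute $\hat h$ and $\hat P$ from the first $n_1=\lceil\varepsilon n\rceil$ observations. Put $n_2=n-n_1$, $\hat s=(n_2\hat h)^{-1/2}$ and

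$$Y_{ni}=\hat s^{-1}\Big[(n_2\hat h)^{-1}\sum_{l>n_1}\varphi_i(X_l/\hat h)-\int\varphi_i(y)\hat P(\hat hy)\,dy\Big].$$

Let $\theta_n^k$ be

$$\hat P(0)+\hat s\,\delta(Y_{n1},\dots,Y_{n\nu}),\tag{4.1}$$

truncated to $[0,\kappa n]$; set it equal to zero if $n_1<3$ or $n_2=0$. Given $\lambda$, apply Lemma 3.3 to the points $\theta_n^k$, and put $\theta_n=\theta_n^{\hat k_n}$. Let $\hat\tau_n$ be obtained from $\theta_n$ by Lemma 3.2, with the pilot bandwidth of the full sample. No property of $f$ enters this construction.

THEOREM 4.1. *Let $\lambda>0$.*

(i) *For every $f\in\mathcal F$ with $\rho(f)<\lambda$,*

$$\limsup_{n\to\infty}E[f_n(x;\hat\tau_n)-f(x)]^2/R_n\le\lambda,\tag{4.2}$$

*and $\log(\hat\tau_n/\tau_n)=O_p(1)$.*

(ii) *Given $\eta>0$, the rule can be modified so that* (i) *holds with $\lambda+\eta$ on the right of* (4.2), *while for every $f\in\mathcal F$ the left side of* (4.2) *is finite and $\log(\hat\tau_n/\tau_n)=O_p(1)$.*

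PROOF. (i) We show that some $k$ satisfies (3.3). Take for $m$ the degree of $P$, and take $\varepsilon$ with $(\rho(f)+\varepsilon)/(1-\varepsilon)<\lambda$. For $M$ to be fixed below, take $\delta$ from Lemma 3.4. Put

$$\hat p=(P-\hat P)(\hat h\,\cdot)/\hat s,\qquad\hat\gamma=g(\hat h\,\cdot)/\hat s.$$

The error of (4.1) is $\hat s[\delta(Y_{n1},\dots,Y_{n\nu})-\hat p(0)]$, and for large $n$ truncation does not increase it. Given the first $n_1$ observations, $Y_{ni}$ has mean $\int\varphi_i(\hat p+\hat\gamma)$.

Since $h_{n_1}\asymp h_n$, Lemma 3.1 and (2.2) show that $\hat s/\sigma_n$, $\|\hat p\|$, $|B_{\hat\gamma}(1)|$ and $|B_{\hat\gamma}(1)|^{-1}$ are $O_E(1)$. Let $A_M$ be the event that the last three are at most $M$. Then $\Pr(A_M^c)\le CM^{-6}$. The contribution of $A_M^c$ to the mean square error is therefore at most

$$\big[E\hat s^4(M+\|\hat p\|)^4\,\Pr(A_M^c)\big]^{1/2}\le CR_n/M,$$

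with $C$ independent of $M$ and $\delta$.

On $A_M$, the conditional mean square error is at most $(\rho(f)+\varepsilon)R_{n_2}$ for all large $n$. For otherwise there would be a sequence of sample sizes and of values of $(\hat h,\hat P)$ in $A_M$ violating this bound. Along a subsequence $(\hat p,\hat\gamma)\to(p,\gamma)\in\Theta_M$, and $n_2\hat h\to\infty$. The conditional covariances of the $Y_{ni}$ tend to $\theta\int\varphi_i\varphi_j$, so by Lyapunov's theorem their conditional law tends to that of (2.4). By Lemma 2.1, $R_{n_2}/\hat s^2\to R(\gamma)$. As $\delta$ is bounded and continuous, the conditional mean square error divided by $R_{n_2}$ tends to the risk of $\delta$ at $(p,\gamma)$. This is less than $\rho(f)+\varepsilon$, a contradiction.

For large $n$ we have $R_{n_2}\le\mathrm{MSE}_{n_2}(\tau_n)\le(n/n_2)R_n$. Thus

$$\limsup_nE(\theta_n^k-\theta)^2/R_n\le(\rho(f)+\varepsilon)/(1-\varepsilon)+C/M,$$

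which is less than $\lambda$ for large $M$. By (2.6), (3.3) holds. Lemma 3.3 now gives $E(\theta_n-\theta)^2\le\lambda R_n'+O(n^{-2})$. Since $nR_n\to\infty$, Lemma 3.2 yields (i).

(ii) With the pilot of the full sample, let $I_n^k$ have centre $f_n(1/\hat h)$ and radius $k(n\hat h)^{-1/2}$, $k=1,2,\dots$. For every $f\in\mathcal F$, Lemma 3.1 gives

$$E\operatorname{dist}(\theta,I_n^k)^2\le k^{-2}E\{n\hat h[f_n(1/\hat h)-\theta]^4\}\le CR_n/k^2.$$

So (3.3) holds for large $k$ with $\eta$ in place of $\lambda$. Select one of these intervals by Lemma 3.3, and replace $\theta_n$ by its nearest point in that interval. The new estimate is bounded by $\kappa n$, so the exceptional event of the lemma is negligible. By (3.2) the mean square error has increased by at most $(\eta+o(1))R_n$. It is also $O(R_n)$ for every $f\in\mathcal F$, because both endpoints of $I_n^{k^*}$ are $\theta+O_E(\sigma_n)$. Now apply Lemma 3.2. ∎

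COROLLARY 4.1. *For each $\lambda>0$, the single sequence $\hat\tau_n$ satisfies* (4.2) *for all the densities of Corollary* 2.1, *and in particular under the hypotheses of Theorem* 4.1 *or Theorem* 5.1 *of* [17].

**5. The optimality of the constant.** No lower bound can hold at a single prescribed density, so we consider all densities which share its tangents. Rescaling to a white noise problem is familiar from minimax theory [7], and the construction of one bad density by successive modifications is also an old device (cf. [6]). The difficulty here is to insert nearly least favourable priors without creating new tangents.

THEOREM 5.1. *Let $f\in\mathcal F$, and suppose that $\int|y|^{b'}|K(y)|\,dy<\infty$ for some $b'>b$. For every sequence of estimates $\theta_n$ there is $\tilde f\in\mathcal F$, with the same $m$ and the same tangents as $f$, such that*

$$\limsup_{n\to\infty}E_{\tilde f}[\theta_n-\tilde f(x)]^2/R_n(\tilde f)\ge\rho(f).$$

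We may assume $\rho(f)>0$. Call a function $cg(s\,\cdot)$, with $c,s>0$, a *copy*. For copies or tangents $G,G'$ put

$$d_r(G,G')=d(N_rG,N_rG')+\big|\log|B_G(r)/B_{G'}(r)|\big|.$$

We first show that there are nearly least favourable priors whose tangents almost agree at a large scale.

LEMMA 5.1. *Let $0<\rho'<\rho(f)$, and fix any $\theta>0$ in the limit problem. There is $M$ such that, for every $\eta>0$ and all large $L$, one can find $(p^*,\gamma^*)\in\Theta_M$ and a finitely supported prior on $\Theta_M$ with these properties: $d_L(\gamma,\gamma^*)<\eta$ on its support, and its Bayes risk exceeds $\rho'$ when $Y$ is observed only on $[-L,L]$.*

PROOF. Choose $\varepsilon>0$ with $\rho'/(1-\varepsilon)<\rho(f)$. Choose a prior on some $\Theta_M$ whose Bayes risk exceeds $\rho'/(1-\varepsilon)$ in the limit problem with $(1-\varepsilon)\theta$ in place of $\theta$. Restoring $\theta$ in the definition of $R(\gamma)$, but not in the noise, leaves a Bayes risk greater than $\rho'$.

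Let $Y,Y'$ be observations with independent noises of variances $\theta$ and $\theta(1-\varepsilon)/\varepsilon$. The statistic $(1-\varepsilon)Y+\varepsilon Y'$ is sufficient and has noise variance $(1-\varepsilon)\theta$. Hence, if $\pi'$ is the posterior given $Y'$, then $E\operatorname{Bayes}(\pi')>\rho'$.

Given $Y'$, draw $(p^*,\gamma^*)$ from $\pi'$, independently of the true $(p,\gamma)$. Since $|B_\gamma(L)|\ge cL^a$ and $a>m$, for $\varphi=K$ and for each $\varphi=\varphi_i$ we have

$$\frac{Y'(\varphi(\cdot/L))}{L|B_\gamma(L)|}-\int\varphi\,N_L\gamma\to0$$

in probability as $L\to\infty$. The same holds for $\gamma^*$, which has the same joint law with $Y'$. The choice $\varphi=K$ shows that $|B_\gamma(L)/B_{\gamma^*}(L)|\to1$, and the other choices then show that $d_L(\gamma,\gamma^*)\to0$ in probability.

Only rules bounded by $M$ need be considered, and their loss is at most a constant $C_M$. Conditioning $\pi'$ on $\{\gamma:d_L(\gamma,\gamma^*)<\eta\}$ therefore reduces its Bayes risk by at most $C_M$ times the mass removed. The expected mass removed tends to zero. So for large $L$ some value of $(Y',\gamma^*)$ gives a conditioned prior with Bayes risk greater than $\rho'$. Restricting the observation to $[-L,L]$ cannot decrease this risk.

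Finally, partition the conditioning set into countably many Borel sets on which $p$, $R(\gamma)$, and $\gamma$ as an element of $L^2[-L,L]$ are nearly constant. Move the mass of each set to one of its points, keep a large finite number of these points, and renormalize. The total variation distance between two Gaussian shifts is at most a constant times the $L^2$ distance between their means. Hence the Bayes risk changes as little as we please. ∎

Call $F$ *admissible* if it is even, bounded, nonnegative and integrable, and equals $P+G$ near zero, where $G$ is a copy and $P$ now denotes any even polynomial of degree $m$ with $P(0)>0$.

LEMMA 5.2. *Let $F$ be admissible, $0<\rho'<\rho(f)$ and $0<\eta<h_0$. There are arbitrarily small $r$, each with a polynomial $Q\in\mathcal P$, a tangent $\gamma$ and a copy $G'=cg(s\,\cdot)$, such that*

$$F'(y)=\begin{cases}F(y),&|y|>r,\\(P+Q+\gamma)(y),&r^2<|y|\le r,\\(P+Q+G')(y),&|y|\le r^2\end{cases}\tag{5.1}$$

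*is admissible and the following hold.*

(a) *$\sup|F'-F|$ and the absolute values of the coefficients of $Q$ are less than $\eta$, and $\|Q(r\,\cdot)\|\le\eta|B_G(r)|$.*

(b) *$d_r(G,\gamma)<\eta$, $d_{r^2}(\gamma,G')<\eta$ and $sr^2<\eta$.*

(c) *Under $f'=F'/\int F'$, we have $E[\theta_n-f'(0)]^2>\rho'\,\mathrm{MSE}_n(t)$ for some $n>1/\eta$ and some $t\in[\log n,n]$.*

PROOF. After multiplication by a constant we may assume $\int F=1$. Put $\theta=P(0)$. Apply Lemma 5.1 with some $\rho''\in(\rho',\rho(f))$ and a large $L$, obtaining a prior with masses $\pi_i$ at points $(p_i,\gamma_i)$. Since $N_L\gamma^*\in S$, we may let $r\to0$ along a sequence for which $N_rG\to N_L\gamma^*$. Put

$$h=r/L,\qquad\sigma=|B_G(r)/B_{\gamma^*}(L)|,\qquad n=\lfloor1/(h\sigma^2)\rfloor.$$

For each $i$ take $Q=\sigma p_i(\cdot/h)$ and $\gamma=\sigma\gamma_i(\cdot/h)$. Choose $h'<\eta$ with $d(N_{h'}g,N_{r^2}\gamma)<\eta$, and take $G'=|B_\gamma(r^2)|\,(N_{h'}g)(\cdot/r^2)$. Let $F_i$ be the resulting function (5.1), and let $f^i=F_i/\int F_i$.

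We have $d_r(G,\gamma)\to d_L(\gamma^*,\gamma_i)<\eta$, which gives (b). Also $\|Q(r\,\cdot)\|\le CL^{m-a}|B_G(r)|$, with $C$ independent of $L$. For fixed $L$ we have $\sigma=O(r^a)$, so the coefficients of $Q$ and $\sup|F_i-F|$ tend to zero. Thus, for large $L$ and then small $r$, every $F_i$ is admissible and satisfies (a). It remains to prove (c) for some $i$.

Put $H_i(y)=(F_i-P)(hy)/\sigma$. On $[-L,L]$, $H_i\to p_i+\gamma_i$ uniformly. Outside this interval $H_i$ does not depend on $i$, and

$$|H_i(y)|\le C|B_{\gamma^*}(L)|\,|y/L|^b\le C|y|^b,$$

with $C$ independent of $L$. Moreover $\int F_i=1+O(h\sigma)$.

Let $u_i$ attain $R(\gamma_i)$. These numbers lie in a compact subset of $(0,\infty)$ independent of $L$. For small $r$, $t_i=1/(hu_i)$ lies in $[\log n,n]$. Under $f^i$, the estimate $f_n(t_i)$ has variance $\sigma^2(\theta\bar k/u_i+o(1))$ and bias

$$\sigma\Big[B_{\gamma_i}(u_i)+O\Big(\int_{|y|>L}|y|^b|K_{u_i}(y)|\,dy\Big)+o(1)\Big].$$

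So if $L$ was chosen large enough, then for small $r$ and every $i$,

$$\rho'\,\mathrm{MSE}_n(t_i)<\rho''\sigma^2R(\gamma_i)\quad\text{under }f^i.\tag{5.2}$$

Write $f^i=(1+\chi_i)f^1$, with $\chi_i$ constant outside $[-r,r]$. Then

$$\chi_i(y)=\sigma(\theta^{-1}+o(1))(H_i-H_1)(y/h)+O(h\sigma)$$

uniformly in $y$. Thus $E_1\chi_i=0$ and $\sup|\chi_i|\to0$, and

$$nE_1\chi_i\chi_j\to\theta^{-1}\int_{-L}^L\mu_i\mu_j,\qquad\mu_i=p_i+\gamma_i-p_1-\gamma_1.$$

The likelihood ratios $\Lambda_i=\prod_l(1+\chi_i(X_l))$ satisfy $\log\Lambda_i=\sum_l\chi_i(X_l)-\frac n2E_1\chi_i^2+o_p(1)$. By the central limit theorem they converge jointly in law to the likelihood ratios of the limit problem on $[-L,L]$. Also $z_i=(f^i(0)-\theta)/\sigma\to p_i(0)$. Now

$$\sum_i\pi_i\frac{E_i[\theta_n-f^i(0)]^2}{\sigma^2R(\gamma_i)}\ge E_1\min_z\sum_i\pi_i\Lambda_i\frac{(z-z_i)^2}{R(\gamma_i)}.$$

By Fatou's lemma, the lower limit of the right side is at least the Bayes risk of the limit problem on $[-L,L]$, which exceeds $\rho''$. With (5.2), this proves (c) for some $i$. ∎

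PROOF OF THEOREM 5.1. Start with $F_0(y)=[f(y)+f(-y)]/2$, $G_0=g$ and $r_0^2=h_0$. Apply Lemma 5.2 repeatedly, with $\rho_k\uparrow\rho(f)$ and $\eta_k\downarrow0$, to obtain $r_k,Q_k,\gamma_k,G_k,F_k,n_k$ and $t_k$.

For fixed $n$ and $t$, inequality (c) survives all uniformly small changes of $F'$ on $[-1,1]$, since its left side is lower semicontinuous and its right side is continuous. We may therefore choose the $\eta_k$ successively so small that $F_k$ converges uniformly to a function $F_\infty$, and all the inequalities (c) hold under $\tilde f=F_\infty/\int F_\infty$. We may also ensure that $P_\infty=P+\sum Q_k$ has degree $m$ and is positive at zero. Since $R_{n_k}\le\mathrm{MSE}_{n_k}(t_k)$, the asserted lower bound follows.

At each stage we take $r_k\le\eta_kr_{k-1}^2$. By compactness of $S$, we can also take $r_k$ so small that every point of $S$ is within $\eta_k$ of $N_hG_{k-1}$ for some $h\in(r_k,r_{k-1}^2]$. It remains to show that $\tilde f$ belongs to $\mathcal F$ and has tangents $T$.

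Call $r_1>r_1^2>r_2>r_2^2>\cdots$ the junctions. Their successive ratios tend to zero. For $h\le h_0$ let $\Gamma^h$ be the piece, $G_k$ or $\gamma_k$, in use at $|y|=h$. Put $\tilde\omega(h)=|B_{\Gamma^h}(h)|$, and extend $\tilde\omega$ as a constant to $[h_0,1]$. Between junctions $\tilde\omega$ satisfies (2.2) with one constant $C$, and by (b) its jumps are by bounded factors. The number of junctions in $[h,uh]$ is at most $C_\varepsilon+\varepsilon\log u$ for every $\varepsilon>0$. Hence $\tilde\omega$ satisfies (2.2) with exponents $a'$ and $b'$, for any fixed $a'\in(m,a)$.

For $0<|y|\le h_0$ the remainder $\tilde g=F_\infty-P_\infty$ is

$$\tilde g(y)=\Gamma^{|y|}(y)-\sum_{k:r_k<|y|}Q_k(y).\tag{5.3}$$

The first term is $O(\tilde\omega(|y|))$. By (a) and (b), for $r_k<|y|$,

$$|Q_k(y)|\le C\eta_k\tilde\omega(r_k)(|y|/r_k)^m\le C\eta_k\tilde\omega(|y|)(r_k/|y|)^{a'-m}.$$

So the sum in (5.3) is $o(\tilde\omega(|y|))$ as $y\to0$. In particular $|\tilde g(hy)|/\tilde\omega(h)\le C(|y|^{a'}\vee|y|^{b'})$.

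Fix $V>1$. For small $h$ the set $h/V\le|y|\le Vh$ contains at most one junction. On this set the first term of (5.3) equals $\Gamma^h$, except beyond that junction, where it equals the adjacent piece. By (b), the difference of the two pieces, rescaled to the junction and divided by $\tilde\omega(h)$, tends weakly to zero. Letting $h\to0$ and then $V\to\infty$, we obtain

$$d\big(\tilde g(h\,\cdot)/\tilde\omega(h),\,N_h\Gamma^h\big)\to0.$$

If $\Gamma^h$ is a tangent, then $N_h\Gamma^h\in S$. If it is $G_k$, $k\ge1$, then $N_h\Gamma^h=N_{h'}g$ with $h'<\eta_k$. So every limit point of $N_h\Gamma^h$ lies in $S$, and by the choice of the $r_k$ every point of $S$ occurs. The limit set of $\tilde g(h\,\cdot)/\tilde\omega(h)$ is therefore exactly $S$. Since $K$ has a moment of order $b'$, it follows that $|B_{\tilde g}(h)|/\tilde\omega(h)\to1$. Thus $\tilde f\in\mathcal F$, and its tangents are those of $f$. ∎

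Theorems 4.1 and 5.1 together give

COROLLARY 5.1. *Under the hypotheses of Theorem* 5.1, *let $\mathcal C$ consist of the members of $\mathcal F$ with the same $m$ and $T$ as $f$. Then*

$$\inf_{(\theta_n)}\ \sup_{\tilde f\in\mathcal C}\ \limsup_{n\to\infty}\frac{E_{\tilde f}[\theta_n-\tilde f(x)]^2}{R_n(\tilde f)}=\rho(f),$$

*whether the infimum is over all estimates or only over those of the form $f_n(x;\hat\tau_n)$.*

We now show that the case $\rho>1$ occurs.

PROPOSITION 5.1. *Let $K\ge0$ have a finite moment of order $\alpha>0$. Then $\rho$ is unbounded on the set of $f\in\mathcal F$ for which $m=0$ and, near zero, $g$ increases with $|y|$ and $g(y)\asymp|y|^\alpha$.*

PROOF. For $D,w>0$ and $v_k=2^{-k^2}$, take a bounded density which near zero equals $1+g$, where

$$g(y)=|y|^\alpha+D\sum_kv_k^\alpha\,1(|y|>wv_k).$$

It has the stated properties. Magnification at the scales $(v_kv_{k+1})^{1/2}$ and $v_k$ gives the tangents $\gamma_0=|y|^\alpha$ and $\gamma_1=\gamma_0+D\,1(|y|>w)$.

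Put mass $\frac12$ on each of $(0,\gamma_0)$ and $(-D,\gamma_1)$. The squared $L^2$ distance between the two means is $s=2D^2w$. The likelihood ratio $\Lambda$ of the first law to the second is therefore positive, with a distribution depending only on $s$. The Bayes risk is

$$\frac{D^2}{2R(\gamma_1)}\,E\frac{\Lambda}{\Lambda+R(\gamma_0)/R(\gamma_1)},$$

the expectation being under the second law. Fix $s$ and let $w\to0$, so that $D\to\infty$. Substituting $u=w/z$ in the definition of $R$ gives

$$R(\gamma_1)/D^2\to\varepsilon(s):=\inf_{z>0}\Big[\Big(\int_{|y|>z}K\Big)^2+2\bar kz/s\Big]>0.$$

So the Bayes risk tends to $1/(2\varepsilon(s))$, and $\varepsilon(s)\to0$ as $s\to\infty$. ∎

**6. Concluding remarks.** A ratio below one is possible because $\hat\tau_n$ is not an estimate of $\tau_n$. It has the order of $\tau_n$, but it is placed where the random error and the bias of (1.1) appear to cancel. The gain is a form of superefficiency in the sense of [5], and no uniformity in $f$ is asserted. Corollary 5.1 says exactly how far it extends.

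We have not decided when the infimum in Corollary 5.1 is attained, so the boundary case $\rho(f)=1$ of the matching problem remains open. Also, the enumeration in Lemma 3.3 may settle only at very large sample sizes. The rule of Section four shows what can be achieved, and is not offered for numerical use.
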